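# Sharp Uniform-in-Time Tracking Error in $\mathcal W_2$-Distance for Langevin Monte Carlo beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin Monte Carlo (LMC) is both a sampler and a discretization of a diffusion. Under a log-Sobolev inequality and smoothness conditions, Yang & Wang (2025) showed that it ends up within $\mathcal W_2$-distance $O(\sqrt d\,h)$ of its target. We ask how far its law can be, on the way, from the law of the diffusion at the same time. For strongly log-concave targets the answer is again $O(\sqrt d\,h)$. We show that this fails beyond log-concavity, and we find the rate that replaces it. From a starting point of norm at most $\sqrt d$, the worst-case error over all times is, up to a factor $h^{o(1)}$,
$$\min\Big\{d^{\frac12}h^{\theta},\ \ d^{\frac{3-\theta}4}h^{\frac{1+\theta}2},\ \ d^{\frac1{2\theta}}h\Big\},\qquad \theta=\frac{2}{2+\rho L},$$
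where $\rho$ is the log-Sobolev constant and $L$ is the one-sided Lipschitz constant. For random initial data with second moment at most $d$, it is $\sqrt d\,h^{\theta+o(1)}$ in every dimension $d\ge3$. The lower bounds come from unimodal potentials whose dynamics stretch the discretization error and wind it onto a long curve inside a small ball.

## 1. Introduction

A standard way to sample from $\pi(\mathrm dx)\propto e^{-U(x)}\mathrm dx$ on $\mathbb R^d$ is to discretize the Langevin stochastic differential equation
$$\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t. \tag{1}$$
With step size $h$ and independent standard Gaussian vectors $\zeta_n$, the Euler–Maruyama scheme gives the LMC algorithm
$$\bar Y_{n+1}=\bar Y_n-h\nabla U(\bar Y_n)+\sqrt{2h}\,\zeta_{n+1}. \tag{2}$$
Let $p_t$ and $\bar p_n$ be the semigroups of (1) and (2), and let $\nu$ be the initial law. The *sampling error* is $\mathcal W_2(\nu\bar p_n,\pi)$. We study the *tracking error*
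$$\mathcal T(\nu,h):=\sup_{n\ge0}\mathcal W_2(\nu\bar p_n,\nu p_{nh}), \tag{3}$$
which matters when LMC is used to simulate relaxation, or is stopped before equilibrium.

**Related literature.** For strongly log-concave targets, the two errors can be handled together. Li et al. (2022) proved $\mathcal T=O(\sqrt d\,h)$ when $\nabla\Delta U$ grows linearly, and deduced their sampling bound from it. Pedrotti & Whalley (2026) have since removed the third-derivative condition from the sampling bound.

Yang & Wang (2025) replaced strong log-concavity by a log-Sobolev inequality (LSI) and obtained
$$\mathcal W_2(\nu\bar p_n,\pi)\le C\sqrt d\,h+C\sqrt d\,e^{-\lambda nh}. \tag{4}$$
Their uniform-in-time convergence theorem uses convergence to $\pi$ in place of contraction between two solutions. Its conclusion therefore concerns $\pi$ and gives no bound on (3) that vanishes with $h$. This suggests the following question.

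**(Q).** *Under the assumptions that give (4), how large can the tracking error be?*

Existing comparisons of the two laws use another metric or further assumptions. Mou et al. (2022) and Altschuler & Chewi (2024) bound their relative entropy by quantities that grow with time. Li & Wang (2022) obtain a time-uniform entropy bound under LSI, and hence a $\mathcal W_2$ bound, when $\mathrm d\nu/\mathrm d\pi$ is bounded above and below. Contraction in $\mathcal W_2$ and time-uniform functional inequalities have been studied under convexity at large distances or at high temperature (Monmarché et al., 2024; Liu et al., 2025; Monmarché, 2026; arXiv:2612.47142). We know of no earlier answer to (Q).

**Our contributions.** We determine the exponents of $d$ and $h$ in the worst-case tracking error.

- For point initial data we prove an upper bound with three regimes, of orders $\theta$, $(1+\theta)/2$ and $1$ in $h$. The exponent $\theta=2/(2+\rho L)$ involves parameters that affect only the constants in (4).
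- We prove matching lower bounds in all three regimes. In particular, the rate $\sqrt d\,h$ fails for every $L>0$, however small.
- When only the second moment of the initial law is controlled, as in Yang & Wang (2025), we show that the sharp order is $\theta$, already in dimension three.

Section 2 states the results. Section 3 gives the tools for the upper bounds, and Section 4 constructs the worst-case potentials. Section 5 concludes, and the proofs are in the appendices.

## 2. Main Results

**Notation.** We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $\|f\|_q=\pi(|f|^q)^{1/q}$ for $q\neq0$. A probability measure $m$ satisfies $\mathrm{LSI}(\rho)$ if $\mathrm{Ent}_m(\phi^2)\le\rho\, m(|\nabla\phi|^2)$ for all smooth $\phi$. We set
$$R(\nu):=\big(d+\nu(|\cdot|^2)\big)^{1/2},\qquad \Lambda:=\log(1/h).$$
Initial laws have finite second moments. Unless stated otherwise, $c,C>0$ depend only on the constants in Assumptions 2.1–2.4.

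### 2.1. Assumptions

The potential is smooth and satisfies the conditions of Yang & Wang (2025, Theorem 2.10). All constants below are positive and independent of $d$.

**Assumption 2.1** (Dissipativity). $\langle x,\nabla U(x)\rangle\ge\mu|x|^2-\mu'd$.

**Assumption 2.2** (One-sided and gradient Lipschitz conditions). $-LI\preceq\nabla^2U\preceq L_1I$, with $L\le L_1$.

**Assumption 2.3** (Log-Sobolev inequality). $\pi$ satisfies $\mathrm{LSI}(\rho)$.

**Assumption 2.4** (Growth of the third derivative). $|\nabla\Delta U(x)|\le L_0'\sqrt d+L_0|x|$.

We call such a potential *admissible*. Throughout, $h\le\frac{\mu}{4L_1^2}\wedge\frac14$. Define
$$\eta:=\frac2\rho,\qquad\theta:=\frac{\eta}{\eta+L},\qquad \Psi(R,h):=\min\Big\{Rh^\theta,\ R^{\frac{3-\theta}2}h^{\frac{1+\theta}2},\ R^{\frac1\theta}h\Big\}. \tag{5}$$
The first term of $\Psi$ is the smallest for $h\ge1/R$, the third for $h\le R^{1-2/\theta}$, and the second in between.

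### 2.2. Upper Bounds for Langevin Monte Carlo

**Theorem 2.5** (Upper bounds). *Let $U$ be admissible. For every initial law $\nu$,*
$$\mathcal T(\nu,h)\le CR(\nu)h^\theta. \tag{6}$$
*For every $x\in\mathbb R^d$, with $R=(d+|x|^2)^{1/2}$,*
$$\mathcal T(\delta_x,h)\le C\min\Big\{Rh^\theta,\ R^{\frac{3-\theta}2}h^{\frac{1+\theta}2}\Lambda,\ R^{\frac1\theta}h\Big\}. \tag{7}$$

For comparison, the same tools show that only a logarithm is lost in relative entropy.

**Proposition 2.6.** *In the setting of (7), $\ \sup_n\mathrm{KL}(\delta_x\bar p_n\,\|\,\delta_xp_{nh})\le CR^2h^2\log(R/h)$.*

Both results are proved in Appendix B.

### 2.3. Matching Lower Bounds

**Theorem 2.7** (Lower bounds). *Fix the constants in Assumptions 2.1–2.4, with $\mu\le\eta<L_1$. For every $\gamma>0$ there is $h_\gamma>0$ such that the following holds for all $h\le h_\gamma$.*

1. *For every $d\ge1$ there are an admissible $U$ and a point $x$ with $|x|\le\sqrt d$ such that*
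$$\mathcal T(\delta_x,h)\ge h^\gamma\,\Psi(\sqrt d,h).$$
2. *For every $d\ge3$ there are an admissible $U$ and a law $\nu$ with $\nu(|\cdot|^2)\le d$ such that*
$$\mathcal T(\nu,h)\ge\sqrt d\,h^{\theta+\gamma}.$$

The restriction on the constants is mild, since $\eta\le L_1$ always holds and Assumption 2.1 remains true when $\mu$ is decreased. The theorem is a worst-case statement, and its potentials depend on $d$ and $h$. Each has a single critical point, and the Lipschitz constant of its Hessian tends to zero with $h$. So the loss is caused neither by several modes nor by a lack of smoothness.

**Proposition 2.8** (Cost of tracking). *For a tolerance $\epsilon\in(0,1]$, put*
$$\mathsf N:=\min\Big\{d^{\frac{3-\theta}{2(1+\theta)}}\epsilon^{-\frac2{1+\theta}},\ d^{\frac1{2\theta}}\epsilon^{-1}\Big\}.$$
*Then $\tilde O(\mathsf N)$ steps per unit time give $\mathcal T(\delta_x,h)\le\epsilon$ for all admissible $U$ and all $|x|\le\sqrt d$. If $\mu\le\eta<L_1$ and $s\in(0,1)$, the step size $h=\mathsf N^{s-1}$ fails to do so once $\mathsf N$ is large.*

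See Appendix D for the proofs. As an example, let $\rho L=2$. The tracking error is then $\min\{d^{1/2}h^{1/2},\,d^{5/8}h^{3/4},\,dh\}$ up to $h^{o(1)}$. At fixed tolerance, tracking takes about $d^{5/6}$ steps per unit time, while sampling takes about $d^{1/2}$.

*Table 1. Tracking error in $\mathcal W_2$-distance. Each row also has smoothness conditions.*

| | Target | Initial law | Tracking error |
|---|---|---|---|
| Li et al. (2022) | strongly log-concave | second moment $O(d)$ | $O(\sqrt d\,h)$ |
| Li & Wang (2022) | LSI | $c\le \mathrm d\nu/\mathrm d\pi\le C$ | $O(\sqrt d\,h)$ |
| This work | LSI | point of norm $\le\sqrt d$ | $\Psi(\sqrt d,h)\,h^{o(1)}$, sharp |
| This work | LSI | second moment $\le d$ | $\sqrt d\,h^{\theta+o(1)}$, sharp for $d\ge3$ |

### 2.4. Overview of Proof

**Step 1.** Up to time $t$, the $\mathcal W_2$ error is $O(Rhe^{Lt})$, while the diffusion is within $O(Re^{-\eta t})$ of $\pi$. Balancing the two gives $Rh^\theta$. This kind of trade-off goes back to Shardlow & Stuart (2000).

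**Step 2.** The two laws differ on a mass of about $Rh$ only, and this mass needs to travel a distance of about $Re^{-\eta t}$. Balancing $(Rh)^{1/2}Re^{-\eta t}$ against $Rhe^{Lt}$ gives the middle term of (5).

**Step 3.** After time $\eta^{-1}\log R+O(1)$, the law of the diffusion satisfies a dimension-free LSI and errors stop growing. This gives $R^{1/\theta}h$.

**Step 4.** For the lower bound, one coordinate decays at a rate close to $\eta$ and acts as a clock. The clock switches on a sequence of unstable planes, which stretch the Euler error at a rate close to $L$.

**Step 5.** Stretching in one plane must stop when it reaches the shrinking scale $Re^{-\eta t}$. We then multiply the angle in that plane by a large integer and copy it to a new plane. The law concentrates near a long winding curve, and a transport plan must either follow this curve or jump between its turns.

## 3. A Framework for Uniform-in-Time Tracking

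We use the following known facts about admissible potentials. General references for (F2)–(F4) are Bobkov et al. (2001) and Bakry et al. (2014, Chapters 5 and 9).

**(F1)** We have $R(\nu p_t)+R(\nu\bar p_n)\le CR(\nu)$ and $R(\pi)\le C\sqrt d$ (Yang & Wang, 2025, Lemmas 2.4 and 2.9). Also $|\nabla U(x)|\le C(\sqrt d+|x|)$, because a minimizer of $U$ has norm at most $\sqrt{\mu'd/\mu}$.

**(F2)** If $m$ satisfies $\mathrm{LSI}(\rho')$, then $\mathcal W_2^2(\nu,m)\le\rho'\,\mathrm{KL}(\nu\|m)$ (Otto & Villani, 2000).

**(F3)** If $1<q'\le q$ and $q-1\le e^{2\eta t}(q'-1)$, then $\|p_tf\|_q\le\|f\|_{q'}$. If $f>0$, $q\le q'<1$ and $1-q\le e^{2\eta t}(1-q')$, then $\|p_tf\|_q\ge\|f\|_{q'}$.

**(F4)** We have $\mathcal W_2(\nu p_t,\nu'p_t)\le e^{Lt}\mathcal W_2(\nu,\nu')$ and $\mathrm{KL}(\nu p_1\|\nu'p_1)\le C\mathcal W_2^2(\nu,\nu')$. For $g>0$, Wang's Harnack inequality and the reverse local LSI give
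$$(p_1g(x))^2\le e^{C|x-y|^2}p_1(g^2)(y),\qquad \frac{|\nabla p_1g|^2}{p_1g}\le C\big(p_1(g\log g)-p_1g\log p_1g\big).$$

### 3.1. Finite-Time Estimates

We need the exact growth rate $L$ in the first estimate. The second is a version of the shifted Girsanov bounds of Arnaudon et al. (2006) and Altschuler & Chewi (2024).

**Lemma 3.1.** *For $T=nh>0$ and any laws $\nu,\nu'$,*
$$\mathcal W_2(\nu\bar p_n,\nu p_T)\le CR(\nu)he^{LT}, \tag{8}$$
$$\mathrm{KL}(\nu\bar p_n\|\nu'p_T)\le C(1+T^{-1})\mathcal W_2^2(\nu,\nu')+CR(\nu)^2h^2(T+\Lambda). \tag{9}$$

### 3.2. Convergence to a Moving Target

The restarting argument of Ye & Zhou (2024) and Yang & Wang (2025) also applies to a moving target that satisfies an LSI. For $m_0=\pi$, inequality (10) is the estimate of Wang (2020) used in the latter paper.

**Lemma 3.2.** *Suppose that $m_t=m_0p_t$ satisfies $\mathrm{LSI}(\rho')$ for all $t\ge0$. Then, with $C$ depending also on $\rho'$, for all $\nu$, all $s,t\ge0$ and all $k\in\mathbb N_0$,*
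$$\mathcal W_2(\nu p_s,m_{t+s})\le Ce^{-2s/\rho'}\mathcal W_2(\nu,m_t), \tag{10}$$
$$\sup_{n\ge0}\mathcal W_2(\nu\bar p_{k+n},m_{nh})\le C\mathcal W_2(\nu\bar p_k,m_0)+CR(\nu)h. \tag{11}$$

The next auxiliary lemma gives a time after which this hypothesis holds. Its proof uses the perturbation argument of Aida & Shigekawa (1994).

**Lemma 3.3.** *Let $R=R(\delta_x)$ and $f_t=\mathrm d(\delta_xp_t)/\mathrm d\pi$. Then*
$$\log\|f_t\|_2\le CR^2e^{-2\eta t},\qquad t\ge1. \tag{12}$$
*Moreover, there is a constant $C_*\ge1$ such that $\delta_xp_t$ satisfies $\mathrm{LSI}(C\rho)$ for all $t\ge t_*:=\eta^{-1}\log R+C_*$.*

### 3.3. A Transport Inequality before Equilibrium

Before time $t_*$ we use the following substitute for (F2).

**Lemma 3.4.** *If $m=f\pi$ and $\mathrm{KL}(\nu\|m)\le\sigma^2$ with $0<\sigma\le1$, then*
$$\mathcal W_2^2(\nu,m)\le C\sigma\big(\log\|f\|_2+\log(e/\sigma)\big).$$

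The four lemmas are proved in Appendix A.

## 4. Construction of Worst-Case Potentials

Assume $\mu\le\eta<L_1$. Fix $\gamma\in(0,L)$ with $\eta+3\gamma\le L_1$, and set
$$a:=\eta+\gamma,\qquad\kappa:=\eta+L,\qquad\vartheta:=a/\kappa,\qquad b:=\lceil h^{-\gamma}\rceil,\qquad N:=\Lambda^4.$$
Let $R\ge1$ and $J\in\mathbb N_0$ satisfy
$$M:=Rb^J\le\min\big\{(R/h)^{1/2},\ (R/b^4)^{1/\vartheta}\big\}. \tag{13}$$
Then $b^4\le R\le M\le1/h$ and $J\le1/(2\gamma)$.

In this section and in Appendix C, constants may depend on $\gamma$, and $h$ is small. Limits are taken as $h\to0$, uniformly in $R$, for each of the finitely many values of $J$. A quantity is *negligible* if it is $O(h^k)$ for every $k$.

### 4.1. The Potential

We work on $\mathbb R\times\mathbb C^{J+1}=\mathbb R^{2J+3}$, with coordinates $x=(y,z_0,\dots,z_J)$, and write $u=\operatorname{Im}z_0$. Put $\ell:=R/b$. For $y>0$, the *clock* is $\tau(y):=a^{-1}\log(\ell/y)$.

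Fix the following smooth functions, independently of $h$.

- $\chi\ge0$ is supported in $[\frac14,\frac34]$ and has integral one. We put $H(s):=\int_{-\infty}^s\chi$.
- $G$ has compact support, and $G(s)=s$ on $[-2,2]$.
- $K(w,w')$ equals one on $\{\frac12\le|w|\le2,\ |w'|\le1\}\subset\mathbb C^2$ and is supported in $\{\frac14\le|w|\le4,\ |w'|\le2\}$.
- $\psi(w)$ equals $\frac\kappa2|w|^2$ for $|w|\le3$, is constant outside a disc, and satisfies $-\gamma I\preceq\nabla^2\psi\preceq\kappa I$.

To obtain $\psi$, take $\nabla\psi(w)=\kappa g(\log|w|)w$, where $g$ decreases from $1$ to $0$ on a bounded interval to the right of $\log3$, with $|g'|\le\gamma/\kappa$. The eigenvalues of $\nabla^2\psi$ are then $\kappa g$ and $\kappa(g+g')$.

The durations and end times of the stages are
$$S_0:=\kappa^{-1}\log\frac{\ell}{Nb},\qquad S:=\kappa^{-1}\log(b\Lambda),\qquad T_j:=S_0+1+j(S+2).$$
The corresponding windows are
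$$\chi_0(s):=H(s)-H(s-S_0),\qquad \chi_j(s):=H(s-T_{j-1}-1)-H(s-T_{j-1}-1-S)\quad(j\ge1).$$
They take values in $[0,1]$ and have integrals $S_0$ and $S$. For a small constant $\beta>0$ and $y>0$, define
$$\begin{aligned}
V_{\rm in}&:=\beta y^2H(y/\ell-2)\,G(u/y),\\
E_j&:=-(y/b)^2\,\chi_j(\tau(y))\,\psi(bz_j/y),&&0\le j\le J,\\
I_j&:=-\frac{y}{\Lambda b^2}\,\chi(\tau(y)-T_{j-1})\,K\Big(\frac{bz_{j-1}}y,\frac{b^2z_j}y\Big)\operatorname{Re}\Big(\bar z_j\frac{z_{j-1}^b}{|z_{j-1}|^b}\Big),&&1\le j\le J.
\end{aligned}$$
Extend these functions by zero to $y\le0$, and put
$$U(x):=\frac a2|x|^2+V(x),\qquad V:=V_{\rm in}+\sum_{j=0}^JE_j+\sum_{j=1}^JI_j. \tag{14}$$
The terms of $V$ are supported in disjoint ranges of $y$. The term $V_{\rm in}$ gives the Euler error a component transverse to the flow. The term $E_j$ expands the plane of $z_j$, and $I_j$ writes the angle $b\arg z_{j-1}$ into $z_j$.

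**Lemma 4.1.** *For $\beta$ small and fixed, and $h$ small, $U$ satisfies Assumptions 2.2 and 2.3. Moreover, $\langle x,\nabla U(x)\rangle\ge\eta|x|^2$ and $\sup|\nabla^3U|=O(1/b)$. In particular, $U$ is admissible.*

### 4.2. The Discretization Error

Let $\mathsf x(t)$, $t\le0$, solve $\dot{\mathsf x}=-\nabla U(\mathsf x)$ with $\mathsf x(0)=(\ell,N,0,\dots,0)$. Put $t_1:=a^{-1}\log4$. Choose
$$t_0\in h\mathbb N\cap[\Lambda^{2/3},\Lambda^{2/3}+1],\qquad T\in[T_J,T_J+h]\ \text{ with }\ t_1+T\in h\mathbb N.$$
We run both processes from time $-t_0-t_1$ to time $T$, which takes $n:=(t_0+t_1+T)/h$ steps. Set
$$x_{\rm in}:=\mathsf x(-t_0-t_1),\qquad \mathsf m:=\mathsf x(-t_1),\qquad\sigma:=\ell ht_0,\qquad r:=\ell e^{-aT}/b.$$
Since $e^{\kappa T}\le C\Lambda^JRb^{J-2}\le M$, condition (13) gives
$$T\le C\Lambda,\qquad r\ge b^{-2}RM^{-\vartheta}\ge b^2,\qquad\sigma\ge Rh/b,\qquad\sigma b^{2J}=o(1). \tag{15}$$

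The next lemma reduces the effect of discretization to one small translation.

**Lemma 4.2.** *We have $|x_{\rm in}|\le R$. There are Gaussian laws $\Gamma=\mathcal N(\mathsf m,\Sigma)$ and $\Gamma'=\mathcal N(\mathsf m+\sigma\mathbf e,\Sigma)$ such that*
$$\mathrm{TV}(\delta_{x_{\rm in}}p_{nh},\Gamma p_{t_1+T})+\mathrm{TV}(\delta_{x_{\rm in}}\bar p_n,\Gamma'p_{t_1+T})=o(\sigma).$$
*The matrix $\Sigma$ has a positive definite limit. The vector $\mathbf e$ has a nonzero limit $\mathbf e_*$ in the $(y,u)$-plane, which is not parallel to the $(y,u)$-component of $\dot{\mathsf x}(-t_1)$.*

### 4.3. Stretching and Winding

Using principal arguments, put $\alpha_0:=\arg z_0$ and $\alpha_j:=\arg(z_jz_{j-1}^{-b})$ for $j\ge1$. Define
$$\mathcal G:=\Big\{x:\ \big||z_j|/r-1\big|\le\tfrac1{10},\ |\alpha_j|\le\tfrac1{10}\ \text{ for }0\le j\le J\Big\},\qquad\mathcal G_0:=\{|x|\le r/2\}.$$
Let $\Theta:=\sum_{j=0}^Jb^{-j}\alpha_j$ on $\mathcal G$ and $\Theta:=0$ elsewhere. Our test function is $\phi:=\tanh(N\Theta)$.

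In the variables $z_j$, the set $\mathcal G$ surrounds an arc of the curve $s\mapsto r(e^{is},e^{ibs},\dots,e^{ib^Js})$, and $\Theta$ recovers the parameter $s$. Curves with lacunary frequencies are familiar from snowflake embeddings (Assouad, 1983).

**Lemma 4.3.** *Let $X$ solve (1) with $X_{-t_1}=\mathsf m+\xi$.*

1. *The probability $\mathbb P(X_T\notin\mathcal G)$ is negligible, uniformly in $|\xi|\le\Lambda$.*
2. *For fixed $\xi$, $N\Theta(X_T)$ converges in law to $\langle\mathbf n,\xi\rangle+Z$. The vector $\mathbf n$ and the centered Gaussian variable $Z$ do not depend on $\xi$, and $\langle\mathbf n,\mathbf e_*\rangle\ne0$.*

**Lemma 4.4.** *For all $x,x'\in\mathcal G\cup\mathcal G_0$,*
$$|\phi(x)-\phi(x')|\le\frac{2N}{b^Jr}\,|x-x'|\,\mathbf 1_{\mathcal G}(x)+\frac{200b^2}{r^2}|x-x'|^2.$$

These lemmas give the estimate behind both parts of Theorem 2.7.

**Proposition 4.5.** *Assume (13). For every $\omega\in[h^2,1]$, the law $\nu=(1-\omega)\delta_0+\omega\delta_{x_{\rm in}}$ satisfies*
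$$\mathcal W_2(\nu\bar p_n,\nu p_{nh})\ge c\sqrt\omega\,b^{-4}Rh\,M^{1-\vartheta}.$$

The results of this section are proved in Appendix C.

## 5. Conclusion and Future Work

Under a log-Sobolev inequality, LMC reaches its target with error $O(\sqrt d\,h)$, but it can be polynomially farther from the diffusion on the way. Theorems 2.5 and 2.7 identify the exponents of this deviation for all relations between $d$ and $h$.

A factor $h^{o(1)}$ remains between the bounds, and we have not optimized the constants. We also do not know the sharp order for random initial data in dimensions one and two. The construction uses the Euler scheme only through Lemma 4.2 and its Gaussian behavior near the origin, so it may extend to higher-order schemes.

## A. Proofs of Lemmas in Section 3

*Proof of Lemma 3.1.* Write $R=R(\nu)$, $\underline t=h\lfloor t/h\rfloor$ and $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$. The continuous interpolation of (2) satisfies
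$$\mathrm dY_t=(-\nabla U(Y_t)+D_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad D_t:=\nabla U(Y_t)-\nabla U(Y_{\underline t}).$$
By Itô's formula,
$$D_t=\int_{\underline t}^t\big(\nabla\Delta U(Y_s)-\nabla^2U(Y_s)\nabla U(Y_{\underline t})\big)\mathrm ds+\sqrt2\int_{\underline t}^t\nabla^2U(Y_s)\,\mathrm dW_s.$$
By (F1), the two terms have norms at most $CRh$ and $CR\sqrt h$. Stochastic integrals from different grid cells are orthogonal. Applying Cauchy–Schwarz on each cell, we obtain, for deterministic $k$,
$$\Big\|\int_0^tk(s)D_s\,\mathrm ds\Big\|\le CRh\big(\|k\|_{L^1(0,t)}+\|k\|_{L^2(0,t)}\big). \tag{16}$$
If $\dot\xi_t=D_t-\lambda_t\xi_t$, then $Z:=Y-\xi$ solves
$$\mathrm dZ_t=(-\nabla U(Z_t)+v_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad|v_t|\le(L_1+\lambda_t)|\xi_t|. \tag{17}$$

For (8), take $\lambda_t=1$ and $\xi_0=0$. Then (16) gives $\|\xi_t\|\le CRh$. Let $X$ solve (1) from $Y_0$ with the same noise. Assumption 2.2 yields $|Z_T-X_T|\le\int_0^Te^{L(T-t)}|v_t|\,\mathrm dt$, and (8) follows.

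For (9), couple $Y_0\sim\nu$ and $X_0\sim\nu'$ optimally. Take $\xi_0=Y_0-X_0$ and $\lambda_t=1+(T-t)^{-1}$, so that
$$\xi_t=e^{-t}\frac{T-t}T\,\xi_0+\tilde\xi_t,\qquad\tilde\xi_t:=\int_0^te^{-(t-s)}\frac{T-t}{T-s}D_s\,\mathrm ds.$$
Then $Z_0=X_0$ and $Z_T=Y_T$. The law of a Brownian motion with adapted drift $v/\sqrt2$ has entropy at most $\frac14\mathbb E\int|v|^2$ relative to Wiener measure (Lehec, 2013). Conditioning on $(Y_0,X_0)$ and applying the solution map of (1), we get
$$\mathrm{KL}(\nu\bar p_n\|\nu'p_T)\le\frac14\int_0^T\|v_t\|^2\mathrm dt.$$

The term containing $\xi_0$ contributes at most $C(1+T^{-1})\mathcal W_2^2(\nu,\nu')$. By (16), $\|\tilde\xi_t\|\le CRh$, so the times $t\le T-1$ contribute at most a further $CR^2h^2T$. For $\tau=T-t\le1$, estimate (16) and the bound $\|D_s\|\le CR\sqrt h$ give
$$\tau^{-1}\|\tilde\xi_t\|\le CR\min\big\{h\tau^{-1/2},\ \sqrt h\log(e/\tau)\big\}.$$
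Use the first bound for $\tau\ge h^2$ and the second for $\tau<h^2$. The integral of the square is at most $CR^2h^2\Lambda$, which proves (9). $\square$

*Proof of Lemma 3.2.* Let $\mathcal A=\Delta-\nabla U\cdot\nabla$. For $s\ge1$, let $f_s$ and $f_sg_s$ be the densities of $m_{t+s}$ and $\nu p_s$ with respect to $\pi$. Both are smooth positive solutions of $\partial_sf=\mathcal Af$. With $\Phi(g)=g\log g-g+1$,
$$(\partial_s-\mathcal A)\big(f_s\Phi(g_s)\big)=-f_s|\nabla g_s|^2/g_s.$$
By (F4) and data processing, the nonnegative functions $f_s\Phi(g_s)$ have bounded $\pi$-integrals. Integrate the identity against cutoffs $\varphi(x/k)$ and let $k\to\infty$. The cutoff terms vanish, since $\mathcal A[\varphi(\cdot/k)]$ is uniformly bounded and tends to zero pointwise. The LSI for $m_{t+s}$ now gives
$$\mathrm{KL}(\nu p_s\|m_{t+s})\le e^{-4(s-1)/\rho'}\,\mathrm{KL}(\nu p_1\|m_{t+1}).$$
Together with (F2) and (F4), this proves (10) for $s\ge1$. For $s\le1$, use the first inequality of (F4).

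Put $w_n=\mathcal W_2(\nu\bar p_{k+n},m_{nh})$. Choose $n_1$ with $n_1h\le C$ such that the factor in (10) at $s=n_1h$ is at most $\frac12$. By (8), (10) and (F1),
$$w_{n+n_1}\le\tfrac12w_n+CR(\nu)h,\qquad w_{n+j}\le Cw_n+CR(\nu)h\quad(0\le j\le n_1).$$
Iterating gives (11). $\square$

*Proof of Lemma 3.3.* Multiply the Harnack inequality by $e^{-C|x-y|^2}$ and integrate against $\pi(\mathrm dy)$. Jensen's inequality gives $(p_1g(x))^2\le e^{CR^2}\pi(g^2)$. Hence $\log\|f_1\|_2\le CR^2$.

Fix $q\ge2$, and let $t$ be large enough that $q':=1+(q-1)e^{-2\eta(t-1)}\le2$. By reversibility, $f_t=p_{t-1}f_1$. Using (F3) and interpolation between $L^1$ and $L^2$,
$$\log\|f_t\|_q\le\log\|f_1\|_{q'}\le2(q'-1)\log\|f_1\|_2\le C_qR^2e^{-2\eta t}. \tag{18}$$
The case $q=2$ is (12).

For a probability density $f$, Hölder's inequality gives $\|f\|_{1/2}\ge\|f\|_2^{-2}$. Put $s=t-(2\eta)^{-1}\log(2+2q)$. If $s\ge1$, the second part of (F3) gives $\|f_t\|_{-q}\ge\|f_s\|_{1/2}$. Thus
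$$\log\|1/f_t\|_q\le C_qR^2e^{-2\eta t}. \tag{19}$$

Now write $g=f_{t-1}$, $f=p_1g$ and $m=f\pi$. By (F4) and Jensen's inequality,
$$|\nabla\log f|^2\le C\log\frac{p_1(g^2)}{f^2}.$$
So there is a constant $k\ge1$ such that
$$B_1:=\log\pi\big(e^{\rho|\nabla\log f|^2}\big)\le2k\big(\log\|g\|_{4k}+\log\|1/f\|_{4k}\big).$$
Put $B_2:=\log\pi(1/f)$. By (18) and (19), we can choose $C_*$ so that $2B_1+B_2\le\frac12$ for all $t\ge t_*$.

Take a compactly supported Lipschitz function $\varphi$ with $m(\varphi^2)=1$, and let $\mathcal H=\mathrm{Ent}_\pi(\varphi^2f)$. The LSI for $\pi$ and the entropy inequality give
$$\mathcal H\le2\rho\,m(|\nabla\varphi|^2)+\tfrac\rho2\,m(\varphi^2|\nabla\log f|^2)\le2\rho\,m(|\nabla\varphi|^2)+\tfrac12(\mathcal H+B_1).$$
A second use of the entropy inequality yields
$$\mathrm{Ent}_m(\varphi^2)=\mathcal H-m(\varphi^2\log f)\le2\mathcal H+B_2\le8\rho\,m(|\nabla\varphi|^2)+\tfrac12. \tag{20}$$
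This extends to general $\varphi$ by approximation.

If $m(\varphi\ne0)\le\frac12$, the left side of (20) is at least $\log2>\frac12$. Apply this to the positive and negative parts of a function minus its median. It follows that $m$ satisfies a Poincaré inequality with constant $C\rho$. A defective LSI with constants $(A,B)$ and a Poincaré inequality with constant $C_P$ imply $\mathrm{LSI}(A+(B+2)C_P)$ (Bakry et al., 2014, Proposition 5.1.3). This completes the proof. $\square$

*Proof of Lemma 3.4.* Let $\tau=\mathrm{TV}(\nu,m)$, which is at most $\sigma$ by Pinsker's inequality. We may assume $\tau>0$. Put $\nu_\pm=(\nu-m)_\pm/\tau$. Leaving the common mass in place and using (F2),
$$\mathcal W_2^2(\nu,m)\le\tau\,\mathcal W_2^2(\nu_+,\nu_-)\le2\rho\tau\sum_\pm\mathrm{KL}(\nu_\pm\|\pi).$$
The entropy inequality gives
$$\mathrm{KL}(\nu_\pm\|\pi)=\mathrm{KL}(\nu_\pm\|m)+\nu_\pm(\log f)\le2\,\mathrm{KL}(\nu_\pm\|m)+2\log\|f\|_2.$$
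Since $\nu_-\le m/\tau$, we have $\mathrm{KL}(\nu_-\|m)\le\log(1/\tau)$. With $g=\mathrm d\nu/\mathrm dm$,
$$\tau\,\mathrm{KL}(\nu_+\|m)\le\tau\log\frac1\tau+\int_{g>1}g\log g\,\mathrm dm\le\tau\log\frac1\tau+\tau+\sigma^2.$$
The claim follows because $\tau\log(e/\tau)$ increases on $(0,1]$. $\square$

## B. Proofs of the Upper Bounds

Write $w_n=\mathcal W_2(\nu\bar p_n,\nu p_{nh})$ and $R=R(\nu)$.

*Proof of Theorem 2.5.* Let $k_0=\lceil\Lambda/((L+\eta)h)\rceil$. For $n\le k_0$, estimate (8) gives $w_n\le CRh^\theta$. For $n\ge k_0$, estimate (10) with $m_0=\pi$ gives $\mathcal W_2(\nu p_{nh},\pi)\le CRh^\theta$. In particular, $\mathcal W_2(\nu\bar p_{k_0},\pi)\le CRh^\theta$, and by (11) this bound persists for all $n\ge k_0$. This proves (6).

Now let $\nu=\delta_x$ and $k=\lceil t_*/h\rceil$. By Lemma 3.3, we can apply (11) with $m_0=\delta_xp_{kh}$. Therefore
$$\mathcal T(\delta_x,h)\le C\max_{n\le k}w_n+CRh. \tag{21}$$
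By (8), the right side is at most $CRhe^{Lt_*}\le CR^{1/\theta}h$. This is the third bound in (7).

For the middle bound, put $\sigma=C_1Rh\sqrt\Lambda$ with a large constant $C_1$. If $\sigma\ge1$, the bound follows from (6), since
$$Rh^\theta=(Rh)^{-\frac{1-\theta}2}R^{\frac{3-\theta}2}h^{\frac{1+\theta}2}.$$
Otherwise $R\le1/h$, so $kh\le C\Lambda$. For $n\le k$, estimate (9) then gives $\mathrm{KL}(\delta_x\bar p_n\|\delta_xp_{nh})\le\sigma^2$. Let $1\le t=nh\le kh$, so that $Re^{-\eta t}\ge c$. Lemma 3.4 and (12) yield
$$w_n^2\le C\sigma\big(R^2e^{-2\eta t}+\Lambda\big)\le CR^3h\Lambda^{3/2}e^{-2\eta t}.$$
Take a weighted geometric mean of this bound and (8). Because $L\theta=\eta(1-\theta)$, the time dependence cancels:
$$w_n\le C\big(Rhe^{Lt}\big)^\theta\big(R^{3/2}h^{1/2}\Lambda^{3/4}e^{-\eta t}\big)^{1-\theta}\le CR^{\frac{3-\theta}2}h^{\frac{1+\theta}2}\Lambda.$$
For $nh<1$ we have $w_n\le CRh$, which is no larger up to a constant. Now (21) finishes the proof. $\square$

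*Proof of Proposition 2.6.* Keep $k=\lceil t_*/h\rceil$, and let $j=\lceil1/h\rceil$. For $n\le k+j$, the claim follows from (9). Lemma 3.3 and (F2) then give $w_k^2\le CR^2h^2\log(R/h)$. By (11), the same bound holds for $w_n^2$ whenever $n\ge k$. For $n>k+j$, apply (9) to the last $j$ steps. $\square$

## C. Proofs of Results in Section 4

*Proof of Lemma 4.1.* Each derivative in $y$ costs a factor $C/y$. On the support of $I_j$ we have $|z_j|\le2y/b^2$ and $|z_{j-1}|\ge y/(4b)$, so each derivative of the phase costs at most $Cb^2/y$. Hence, for $k+l\le3$,
$$\begin{aligned}
|\partial_y^k\nabla_z^lV_{\rm in}|&\le C\beta y^{2-k-l},\\
|\partial_y^k\nabla_z^lE_j|&\le Cy^{-k}(y/b)^{2-l},\\
|\partial_y^k\nabla_z^lI_j|&\le C\Lambda^{-1}y^{-k}(y/b^2)^{2-l}.
\end{aligned}\tag{22}$$
On the support of $V$ we have $y\ge br\ge b^3$. Thus $|\nabla^3U|=O(1/b)$.

The Hessians of $V_{\rm in}$ and $I_j$ are $O(\beta)$ and $o(1)$. Up to $O(1/b)$, the Hessian of $E_j$ is $-\chi_j\nabla^2\psi$ in the $z_j$-block and zero elsewhere. The supports are disjoint, so for small $\beta$ the spectrum of $\nabla^2U$ lies in
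$$[a-\kappa-o(1),\ a+\gamma+o(1)]\subset[-L,L_1].$$

For small $h$, (22) also gives $|V|\le C\beta y^2$ and $|\nabla V|\le C\beta|y|$. In particular, $\langle x,\nabla U\rangle\ge(a-C\beta)|x|^2\ge\eta|x|^2$.

For the LSI, define
$$\Phi(y,z):=\Big(y\sqrt{1+2V/(ay^2)},\ z\Big),$$
with $\Phi(y,z)=(y,z)$ where $V=0$. Then $U=\frac a2|\Phi|^2$ and $\|D\Phi-I\|\le C\beta$. So $\Phi$ is a diffeomorphism with Jacobian $1+O(\beta)$, and $\Phi^{-1}$ is $(1+C\beta)$-Lipschitz.

The image of $\pi$ under $\Phi$ has density $1+O(\beta)$ with respect to $\mathcal N(0,a^{-1}I)$, which satisfies $\mathrm{LSI}(2/a)$. Apply the Holley–Stroock perturbation lemma (Bakry et al., 2014, Proposition 5.1.6) and transport back by $\Phi^{-1}$. We find that $\pi$ satisfies $\mathrm{LSI}\big(\frac2a(1+C\beta)\big)$. Since $a>\eta$, this constant is at most $\rho$ for small $\beta$. $\square$

*Proof of Lemma 4.2.* For $y\ge\ell$ and $|u|\le2y$, we have $V=\beta yu\tilde H$, where $\tilde H=H(y/\ell-2)$. Along the gradient flow, the ratio $q=u/y$ therefore satisfies
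$$-\dot q=\beta\tilde H-\beta q^2(\tilde H+y\,\partial_y\tilde H),\qquad-\dot y=ay+\beta u(\tilde H+y\,\partial_y\tilde H).$$
Going backward from $q(0)=0$, we find $0\le q<1$ and $-\dot y\ge ay$. Hence $y\ge4\ell$ for $t\le-t_1$.

Within distance $\ell/2$ of this part of the path,
$$U=\tfrac a2|x|^2+\beta yu=:\tfrac12\langle x,Ax\rangle.$$
In the $(y,u)$-plane, $A$ has eigenvectors $\mathbf v_\pm=(1,\pm1)$ with eigenvalues $a_\pm=a\pm\beta$. By scaling, the $(y,u)$-component of $\mathsf x(t)/\ell$ does not depend on $h$ or $R$. Thus
$$\mathsf m=\ell(c_+\mathbf v_++c_-\mathbf v_-)+O(N),$$
where the constants $c_\pm$ are positive because $0\le q<1$. Also $|x_{\rm in}|\le C\ell e^{a_+t_0}\le R$.

Run (1) and (2) for time $t_0$ from $x_{\rm in}$, with potential $\frac12\langle x,Ax\rangle$. Both processes are Gaussian with bounded covariances. The first has mean $\mathsf x(t)$, and the two means differ by at most $Cht_0|x_{\rm in}|=o(\ell)$. Since $\ell\ge b$, both stay within $\ell/2$ of $\mathsf x(t)$ except with negligible probability.

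Up to negligible total variation, the true laws at time $-t_1$ are therefore $\Gamma=\mathcal N(\mathsf m,\Sigma)$ and $\mathcal N(\bar{\mathsf m},\bar\Sigma)$, where
$$\begin{aligned}
\Sigma&=A^{-1}(I-e^{-2At_0})\longrightarrow A^{-1},\\
\bar\Sigma&=A^{-1}(I-hA/2)^{-1}\big(I-(I-hA)^{2t_0/h}\big)=\Sigma+O(h),\\
\bar{\mathsf m}&=(I-hA)^{t_0/h}e^{At_0}\mathsf m=\mathsf m-\tfrac12ht_0A^2\mathsf m+o(\sigma).
\end{aligned}$$
So $\bar{\mathsf m}=\mathsf m+\sigma\mathbf e$, with
$$\mathbf e\longrightarrow\mathbf e_*=-\tfrac12\big(a_+^2c_+\mathbf v_++a_-^2c_-\mathbf v_-\big).$$
The $(y,u)$-component of $\dot{\mathsf x}(-t_1)$ is $-\ell(a_+c_+\mathbf v_++a_-c_-\mathbf v_-)$. It is not parallel to $\mathbf e_*$, because $a_+\ne a_-$.

Replacing $\bar\Sigma$ by $\Sigma$ costs $O(h)=o(\sigma)$ in total variation. Finally, $R(\Gamma')\le C\ell$ and $t_1+T\le C\Lambda$. By (9) and Pinsker's inequality,
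$$\mathrm{TV}\big(\Gamma'\bar p_{(t_1+T)/h},\ \Gamma'p_{t_1+T}\big)\le C\ell h\sqrt\Lambda=o(\sigma),$$
where the last step uses $t_0\ge\Lambda^{2/3}$. $\square$

*Proof of Lemma 4.3.* We argue pathwise on the event
$$\sup_{-t_1\le t\le T}|W_t-W_{-t_1}|\le\Lambda^2,$$
whose complement is negligible. On this event, integration by parts gives, for any $C^1$ function $k$ on a subinterval of $[-t_1,T]$,
$$\Big|\int k\,\mathrm dW\Big|\le C\Lambda^3\sup(|k|+|k'|). \tag{23}$$

*Step 1: the interval $[-t_1,0]$.* Gronwall's inequality gives $|X_t-\mathsf x(t)|\le C\Lambda^2$. Since $|\nabla^3U|=O(1/b)$, a second application gives $X_t-\mathsf x(t)=\Xi_t+O(\Lambda^4/b)$, where
$$\mathrm d\Xi_t=-\nabla^2U(\mathsf x(t))\,\Xi_t\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad\Xi_{-t_1}=\xi.$$
The coefficients of this equation do not depend on $h$ or $R$, and its $(y,u)$-block is decoupled from the rest. Thus
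$$u(0)=\langle\mathbf n,\xi\rangle+Z_1+o(1), \tag{24}$$
where $Z_1$ is a centered Gaussian variable and $\mathbf n$ is a fixed vector in the $(y,u)$-plane. It is nonzero because the fundamental matrix is invertible.

The velocity $\dot{\mathsf x}$ solves the homogeneous linearized equation, and its $u$-component vanishes at time $0$. So $\mathbf n$ is orthogonal to $\dot{\mathsf x}(-t_1)$. By Lemma 4.2, $\langle\mathbf n,\mathbf e_*\rangle\ne0$.

*Step 2: the clock.* Let $t\in[0,T]$. As long as $e^{at}y(t)/\ell\in[\frac12,\frac32]$, the term $V_{\rm in}$ vanishes and $|\partial_yV|\le Cy/b^2$. Variation of constants, (15) and (23) give
$$e^{at}y(t)/\ell=1+O(\Lambda/b^2).$$
By continuity this holds on all of $[0,T]$. Hence $\tau(y(t))=t+o(1/b)$.

It follows that $E_0$ acts only during $[0,T_0]$. For $j\ge1$, the term $I_j$ acts only during $[T_{j-1},T_{j-1}+1]$, and $E_j$ acts only during $[T_{j-1}+1,T_j]$.

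Put $r_t=\ell e^{-at}/b$ and $w_j(t)=z_j(t)/r_t$. Then $bz_j/y=(1+o(1))w_j$, and
$$\mathrm dw_j=-r_t^{-1}\nabla_{z_j}V\,\mathrm dt+\sqrt2\,r_t^{-1}\mathrm dW^j_t. \tag{25}$$
As $r_t\ge b^2$, the integrated noise in (25) is $O(\Lambda^3/b^2)=o(1/(b\Lambda))$. By (22), each $I_i$ contributes a drift $O(1/(b\Lambda))$ for at most one unit of time. Consequently,
$$w_j(t)=w_j(T_j)+o(1/b),\qquad T_j\le t\le T. \tag{26}$$

While $|w_j|\le2$, the drift due to $E_j$ is $A_j'(t)w_j$, where
$$A_j(t):=\kappa\int_0^t\chi_j(\tau(y(s)))\,\mathrm ds=\kappa\int_0^t\chi_j(s)\,\mathrm ds+O(\Lambda/b).$$

*Step 3: the first expansion.* For $t\in[0,T_0]$, as long as $|w_0|\le2$,
$$w_0(t)=\frac b\ell e^{A_0(t)}B_t,\qquad B_t:=z_0(0)+\sqrt2\int_0^te^{as-A_0(s)}\mathrm dW^0_s.$$
The deterministic function $k(s)=\exp(as-\kappa\int_0^s\chi_0)$ is at most $Ce^{-(\kappa-a)s}$ on $[0,T_0]$. It differs from $e^{as-A_0(s)}$ by $O(\Lambda/b)$ in $C^1$-norm.

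By Step 1 and (23), $B_t=N+O(\Lambda^3)=N(1+o(1))$. Also $A_0$ is nondecreasing, and $e^{A_0(T_0)}=(1+o(1))\ell/(Nb)$. So $|w_0|$ stays below $2$, and $w_0(T_0)=1+o(1)$.

Replacing the integrand in $B_{T_0}$ by $k$ costs $o(1)$, by (23). With (24), we obtain
$$N\arg w_0(T_0)=(1+o(1))\operatorname{Im}B_{T_0},\qquad\operatorname{Im}B_{T_0}=\langle\mathbf n,\xi\rangle+Z_1+Z_2+o(1). \tag{27}$$
Here $Z_2$ is a centered Gaussian variable independent of $Z_1$. Its variance $2\int_0^{T_0}k^2$ converges by dominated convergence.

*Step 4: the later stages.* Let $j\ge1$, and suppose that $|w_{j-1}(T_{j-1})|=1+o(1)$. Put $\varphi=\arg w_{j-1}(T_{j-1})$. By (26),
$$e^{ib\arg z_{j-1}(t)}=e^{ib\varphi}+o(1),\qquad T_{j-1}\le t\le T. \tag{28}$$
Before $T_{j-1}$, no term of $V$ acts on $z_j$, so $w_j(T_{j-1})=o(1/(b\Lambda))$. During the next unit of time, $|bw_j|=O(1/\Lambda)$. Thus the cutoff $K$ is identically one near the path, and the drift in (25) is
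$$\frac{1+o(1)}{b\Lambda}\,\chi\big(\tau(y(t))-T_{j-1}\big)\,e^{ib\varphi}.$$
Integrating gives $w_j(T_{j-1}+1)=(e^{ib\varphi}+o(1))/(b\Lambda)$.

On $[T_{j-1}+1,T_j]$, variation of constants and (23) now yield
$$w_j(t)=\frac{e^{A_j(t)}}{b\Lambda}\big(e^{ib\varphi}+o(1)\big)$$
as long as $|w_j|\le2$. Since $A_j$ is nondecreasing and $e^{A_j(T_j)}=(1+o(1))b\Lambda$, this holds throughout. Hence
$$w_j(T_j)=e^{ib\varphi}+o(1), \tag{29}$$
and the induction continues.

By Step 3, (26), (28) and (29), we have $|z_j(T)|/r=1+o(1)$ and $\alpha_j(X_T)=o(1)$ for every $j$. This proves part 1. Finally,
$$N\Theta(X_T)=N\arg w_0(T_0)+O(N/b),$$
so (27) proves part 2. $\square$

*Proof of Lemma 4.4.* If $|x-x'|>r/(10b)$, the last term exceeds $2$ and there is nothing to prove. Otherwise the two points both lie in $\mathcal G_0$, where $\phi=0$, or both lie in $\mathcal G$.

In the latter case, put $\varphi_j=\arg(z_j'/z_j)$. Then $|\varphi_j|\le2|x-x'|/r\le1/(5b)$. Modulo $2\pi$,
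$$\alpha_0(x')-\alpha_0(x)=\varphi_0,\qquad\alpha_j(x')-\alpha_j(x)=\varphi_j-b\varphi_{j-1}\quad(j\ge1).$$
All these quantities have modulus less than one, so the equalities hold in $\mathbb R$. The sum defining $\Theta$ telescopes, and $\Theta(x')-\Theta(x)=b^{-J}\varphi_J$. Since $\tanh$ is $1$-Lipschitz, the claim follows. $\square$

*Proof of Proposition 4.5.* Put $F(\xi)=p_{t_1+T}\phi(\mathsf m+\xi)$. Then $|F|\le1$, and by Lemma 4.3,
$$F(\xi)\longrightarrow F_*(\xi):=\mathbb E\tanh(\langle\mathbf n,\xi\rangle+Z)$$
pointwise. Let $g_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, and let $g_*$ be its limit. Since $\sigma\to0$, the quotient $\sigma^{-1}(g_\Sigma(\cdot-\sigma\mathbf e)-g_\Sigma)$ converges in $L^1$ to $-\partial_{\mathbf e_*}g_*$. Therefore
$$\frac{\Gamma'p_{t_1+T}(\phi)-\Gamma p_{t_1+T}(\phi)}{\sigma}\longrightarrow\langle\mathbf n,\mathbf e_*\rangle\int\mathbb E\tanh'(\langle\mathbf n,\xi\rangle+Z)\,g_*(\xi)\,\mathrm d\xi\ne0. \tag{30}$$
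Lemma 4.3 also shows that $\Gamma p_{t_1+T}$ and $\Gamma'p_{t_1+T}$ give negligible mass to the complement of $\mathcal G$.

On $\mathcal G_0$ we have $U=\frac a2|x|^2$. As $r\ge b^2$, both processes started at $0$ remain in $\mathcal G_0$ up to time $nh$, except with negligible probability. Note also that $\omega\sigma\ge h^3$.

Let $(X,Y)$ be an optimal coupling of $\nu p_{nh}$ and $\nu\bar p_n$, and let $w$ be their $\mathcal W_2$-distance. By Lemma 4.2, (30) and the preceding remarks,
$$\mathbb E|\phi(X)-\phi(Y)|\ge c\,\omega\sigma,\qquad\mathbb P(X\in\mathcal G)\le2\omega,$$
and both points lie in $\mathcal G\cup\mathcal G_0$ with probability $1-o(\omega\sigma)$. Lemma 4.4 and Cauchy–Schwarz give
$$c\,\omega\sigma\le\frac{2N}{b^Jr}\sqrt{2\omega}\,w+\frac{200b^2}{r^2}w^2.$$
Using $N\le b$ and (15), we conclude that
$$w\ge c\sqrt\omega\,r\min\Big\{\frac{\sigma b^J}N,\frac{\sqrt\sigma}b\Big\}\ge c\sqrt\omega\,r\sigma b^{J-1}\ge c\sqrt\omega\,b^{-4}Rh\,M^{1-\vartheta}.\qquad\square$$

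## D. Proofs of the Lower Bounds

*Proof of Theorem 2.7.* Below, $C_0$ denotes constants depending only on $\eta$ and $L$. It suffices to prove both claims with $h^{C_0\gamma}$ in place of $h^\gamma$, for all small $\gamma$. We take $\gamma$ so small that $1-\vartheta\ge(1-\theta)/2\ge5\gamma$.

Two operations preserve admissibility. One is to take a product of copies of (14). The other is to append coordinates with potential $ax^2/2$, started at zero. Indeed, the LSI tensorizes, the Hessian and dissipativity bounds of Lemma 4.1 hold blockwise, and $k$ copies give $|\nabla\Delta U|=O(\sqrt k/b)$. Taking $k$ copies multiplies $\mathcal W_2$ by $\sqrt k$, and appending coordinates cannot decrease it.

Put $R=\sqrt d$. Definition (5) can be rewritten as
$$\Psi(R,h)=RhM_*^{1-\theta},\qquad M_*:=\min\big\{1/h,\ (R/h)^{1/2},\ R^{1/\theta}\big\}.$$

*Case 1: $R^{1-\vartheta}<b^4$.* Here $\Psi\le R^{1/\theta}h\le h^{1-C_0\gamma}$. Take $U=\frac a2|x|^2$ and let $n\to\infty$. Comparing the two stationary Gaussian laws gives
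$$\mathcal T(\delta_0,h)\ge a^{-1/2}\big((1-ah/2)^{-1/2}-1\big)\ge ch,$$
which suffices.

*Case 2: $R^{1-\vartheta}\ge b^4$ and $R\le1/h$.* Condition (13) holds for $J=0$. Choose the largest $J$ for which it holds. Since $\vartheta-\theta=\gamma/\kappa$ and $R\le1/h$,
$$M\ge b^{-1}\min\big\{(R/h)^{1/2},(R/b^4)^{1/\vartheta}\big\}\ge h^{C_0\gamma}M_*.$$
Also $M\le1/h$ and $2J+3\le b^8\le d$. Proposition 4.5 with $\omega=1$, after appending coordinates, gives $\mathcal T\ge h^{C_0\gamma}\Psi$.

*Case 3: $R>1/h$.* Condition (13) holds with $1/h$ in place of $R$ and with $J=0$. This gives a potential on $\mathbb R^3$ and a point $|x_{\rm in}|\le1/h$ for which Proposition 4.5 reads
$$\mathcal W_2(\nu\bar p_n,\nu p_{nh})\ge\sqrt\omega\,h^{\theta-1+C_0\gamma}. \tag{31}$$
Take $\omega=1$ and use $k=\lfloor dh^2\rfloor\ge dh^2/2$ copies. They occupy $3k\le d$ coordinates, and the starting point has norm at most $\sqrt d$. The error is at least $\sqrt d\,h^{\theta+C_0\gamma}$. This completes part 1.

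For part 2, Case 3 covers $d>h^{-2}$. If $3\le d\le h^{-2}$, use one copy in (31) with $\omega=dh^2$, and append coordinates. The initial second moment is at most $\omega h^{-2}=d$, and the error is again at least $\sqrt d\,h^{\theta+C_0\gamma}$. $\square$

*Proof of Proposition 2.8.* At $h=1/\mathsf N$, the smaller of the last two terms of $\Psi(\sqrt d,h)$ equals $\epsilon$. The first term is at least $\epsilon^\theta\ge\epsilon$. So $\Psi(\sqrt d,1/\mathsf N)=\epsilon$.

Each term of $\Psi$ is a power of $h$ with exponent at least $\theta$. By (7), reducing $h$ by a constant and a polylogarithmic factor therefore gives $\mathcal T\le\epsilon$. For $h=\mathsf N^{s-1}$ we have $\Psi(\sqrt d,h)\ge\epsilon\,\mathsf N^{s\theta}$. Theorem 2.7 with $\gamma=s\theta/2$ then gives an admissible example with $\mathcal T>\epsilon$ when $\mathsf N$ is large. $\square$
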